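# How Far Hierarchical Learning Can Go for Multi-scale Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Hajiesmaili, Herbster and Towsley handle experts with different reward intervals by placing them in a tree and tuning the learning rates at each node. We determine the best regret of this design, over all trees and all time-invariant node rules given by convex potentials. Translate the intervals to $[-a_i,b_i]$ so that the largest lower endpoint is zero, and assume that every $b_i>0$. For every such instance and all sufficiently large horizons $T$, the best hierarchy has regret

$$\Theta\big(R_T^*+\sqrt{AT}\big),$$

with universal constants. Here $R_T^*$ is the minimax regret and $A$ is the area of the union of the rectangles $[0,a_i]\times[0,b_i]$. Two levels always suffice. The area term can dominate: on one instance with $K$ experts, every such hierarchy has regret $\Omega(\sqrt{KT})$, while $R_T^*=\Theta(\sqrt{T\log K})$. We also determine the best regret of a single level, that is, of follow-the-regularized-leader with a fixed regularizer. A second level can improve on it by an unbounded factor.

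**Key words:** multi-scale online learning, hierarchical algorithms, regret lower bounds

## 1 INTRODUCTION

In the multi-scale expert problem, the reward of expert $i$ lies in a known interval $[L_i,U_i]$. Yang et al. [13] observed that the asymmetry of these intervals can be exploited. For two experts with ranges $[0,U_1]$ and $[0,U_2]$, the optimal regret is of order $\sqrt{U_1U_2T}$, and it is attained by a learning rate that depends on which expert leads. Their DRate algorithms extend this rule to $K$ experts by running it at the nodes of a tree. They leave tight lower bounds and an optimal algorithm as open problems.

The design leaves much freedom. One can change the tree, retune the learning rates, or replace the piecewise linear node rule by any other regularizer. We ask how much all these changes together can achieve. To answer this, we need a lower bound that holds for every tree and every node rule. It must also exceed the minimax regret on some instances, so arguments that apply to all learners cannot supply it.

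### 1.1 Contributions

All results concern fixed intervals with no dominated expert, sufficiently large $T$, and node rules that do not change over time. Section 2 gives the definitions.

*The best regret of a hierarchy.* We prove that it is $\Theta(R_T^*+\sqrt{AT})$, and we give an equivalent formula in the endpoints alone (Theorem 1). The lower bound uses experts that gain slowly and lose quickly. Their rises and falls are nested like the digits of a counter, and the falls are arranged so that their costs all accumulate on one root-to-leaf path. An explicit two-level algorithm matches the bound.

*What a hierarchy gains.* We also determine the best regret of a single node on every instance (Theorem 2). It can exceed that of two levels by an unbounded factor. So the hierarchical idea of [13] achieves something that no fixed regularizer can.

*Sharp worst cases.* The largest possible ratios to the minimax regret, as $T\to\infty$, are as follows (Corollary 1).

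| Instances | Best single node | Best hierarchy |
|---|---|---|
| Equal lower endpoints | $\Theta(1)$ | $\Theta(1)$ |
| $a_i\le\rho b_i$ for all $i$, with $\rho\ge4$ | $\Theta(\sqrt\rho)$ | $\Theta(\sqrt{\log\rho/\log\log\rho})$ |
| $K$ experts | $\Theta(\sqrt{K/\log K})$ | $\Theta(\sqrt{K/\log K})$ |

## 2 MULTI-SCALE EXPERTS AND HIERARCHIES

### 2.1 The problem

There are $K\ge2$ experts and $T$ slots. In slot $t$ the learner chooses a distribution $p_t$ over the experts and then sees the whole reward vector $x_t$, where $x_t(i)\in[L_i,U_i]$. Put $X_t=x_1+\dots+x_t$. The regret of an algorithm is the supremum, over reward sequences, of

$$\max_iX_T(i)-\sum_{t=1}^T\langle p_t,x_t\rangle .$$

Its infimum over all algorithms is $R_T^*$.

Let $L=\max_iL_i$. We assume that no expert is *dominated*, meaning that $U_i>L$ for all $i$. Subtracting $L$ from all rewards and relabeling gives

$$x_t(i)\in[-a_i,b_i],\qquad a_i\ge0,\qquad b_1\ge\dots\ge b_K>0 .$$

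Fix an expert $s$ with $a_s=0$, called the *safe* expert. The model MSHedge-U of [13] is the case where all $a_i=0$, and MSHedge-LU is the general case.

We write $\log$ for $\log_2$, and $z^\pm=\max\{\pm z,0\}$. "Large $T$" means that $T$ exceeds a threshold depending only on the intervals. Constants in the statements of results are universal.

### 2.2 Hierarchies

A *potential* is a differentiable convex function $\Phi:\mathbb R^n\to\mathbb R$ whose gradient is always a probability vector. A potential is nondecreasing and satisfies

$$\Phi(y+c\mathbf 1)=\Phi(y)+c,\qquad \Phi(y)\le\Phi(0)+\max y .$$

**Definition 1.** *(Hierarchy)* A hierarchy is a rooted tree whose leaves are the experts, together with a potential $\Phi_u$ at each internal node $u$. The tree and the potentials may depend on $T$ and on the intervals. They are fixed before play.

The feedback of a leaf is its reward. Let $Y_t(u)$ be the vector of cumulative feedbacks of the children of $u$ after $t$ slots. In slot $t$, node $u$ selects a child from the distribution $\nabla\Phi_u(Y_{t-1}(u))$. Its own feedback is the expected feedback of the selected child. The learner follows the selections from the root $o$ to a leaf.

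We write $\hat X_t(u)$ for the cumulative feedback of $u$, so the learner earns $\hat X_T(o)$. Let $R_T^{\rm tree}$ be the infimum of the regret over all hierarchies, and let $R_T^{\rm flat}$ be the infimum over those of height one.

DRate is a hierarchy, for any tree, any differentiated learning rates, and any single Hedge rate in each terminal set of experts. Indeed, a DRate node selects its left child with probability $f(y_l-y_r)$, for a continuous nondecreasing $f$. This rule is the gradient of $y_r+\int_0^{y_l-y_r}f$. Hedge uses the log-sum-exp potential. The shifts of feedback in DRate-LU are common to siblings and do not affect the selections. Height one includes follow-the-regularized-leader (FTRL) with any fixed, continuous, strictly convex regularizer on the simplex.

### 2.3 The state-of-the-art results

For MSHedge-LU, Corollary 3 of [13] bounds the regret by a sum along a root-to-leaf path. A node $u$ with children $l,r$ contributes a term of order $\sqrt{(U_l-L_u)(U_r-L_u)T}$, where $U$ and $L$ denote the extreme endpoints in a subtree. The lower bounds in [13] apply to all algorithms and involve only the upper endpoints.

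Other multi-scale algorithms [1, 4, 6, 10] have regret against each expert proportional to the magnitude of that expert's rewards, up to logarithmic factors. These results do not determine $R_T^{\rm tree}$ or $R_T^{\rm flat}$. We discuss further related work in §6.

## 3 A TWO-LEVEL ALGORITHM

Let $\sigma_k$ be the $k$-th largest of the products $a_ib_i$. Define

$$M=b_1(a_1+b_2)+\max_{k\ge2}b_k^2\log k+\max_{k\ge1}\sigma_k\log(1+k),$$

$$A=\operatorname{area}\Big(\bigcup_i\,[0,a_i]\times[0,b_i]\Big).$$

The algorithm uses $\Gamma=\sqrt{M+A}$ and $\beta=\Gamma\sqrt T$.

### 3.1 The tree

Experts that can lose at least as fast as they gain are grouped by their rate of gain. For each integer power of two $v$, let

$$C_v=\{i\ge2:\ a_i\ge b_i,\ v\le b_i<2v\},\qquad \bar a_v=\max_{i\in C_v}a_i .$$

The children of the root are called *blocks*. They are $\{1\}$, $\{s\}$, the classes $C_v$, and the set $S_0$ of all remaining experts. Empty sets are omitted, and the first two blocks coincide if $s=1$.

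### 3.2 The node rules

Each expert $i\notin\{1,s\}$ has a rank $k_i$. If $a_i<b_i$, then $k_i=i$. Otherwise $k_i$ is the position of $i$ in its class, sorted by decreasing $a_i$. Put $\ell_i=4\log(1+k_i)$.

A block $S$ other than $\{1\}$ and $\{s\}$ uses the potential

$$\phi_S(X)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_{i\in S}\frac{\beta}{\ell_i}\exp\Big(\frac{\ell_i(X(i)-\lambda-\beta)}{\beta}\Big)\Big\}.$$

This is the dual form of a weighted entropy, the regularizer used for multi-scale experts in [1]. The root uses

$$Q(y)=\max_q\big\{\langle q,y\rangle-\beta\|q\|_2^2\big\},$$

where $q$ ranges over distributions on the blocks.

## 4 REGRET ANALYSIS FOR HIERARCHIES

### 4.1 Main results and remarks

The proofs are in the appendix. We begin with a bound for all algorithms, obtained from standard random sequences. Its first two terms adapt Theorems 2 and 3 of [13].

**Proposition 1.** *For large $T$, $R_T^*=\Omega(\sqrt{MT})$.*

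The additional obstruction for hierarchies is described by the following object.

**Definition 2.** *(Cascade)* A cascade consists of disjoint nonempty groups of experts $G_1,\dots,G_J$ and integer powers of two $v_1>\dots>v_J$ such that

$$v_j\le\min_{i\in G_j}b_i,\qquad \alpha_j:=\min_{i\in G_j}a_i>0,\qquad \sum_j\frac{v_j}{\alpha_j}\le1 .$$

Group $j$ can rise at speed $v_j$ and fall at speed $\alpha_j$. The last condition ensures that there is time for the groups to fall one at a time.

**Proposition 2.** *(Lower Bound for Every Tree) Fix a cascade of singletons. For large $T$,*

$$R_T^{\rm tree}\ge\frac1{200}\Big(T\sum_{j\ge2}\alpha_jv_j\Big)^{1/2}.$$

**Proposition 3.** *(Two Levels) For large $T$, the algorithm of §3 has regret $O(\sqrt{(M+A)T})$.*

These combine into the main result.

**Theorem 1.** *(Best Regret of a Hierarchy) For every instance without dominated experts and all large $T$,*

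$$R_T^{\rm tree}=\Theta\big(\sqrt{(M+A)T}\big)=\Theta\big(R_T^*+\sqrt{AT}\big).$$

*The upper bound is attained at height at most two.*

**Remark 1.** The hierarchical design is therefore optimal up to constants exactly when $\sqrt{AT}=O(R_T^*)$. This holds throughout MSHedge-U, where $A=0$. There the algorithm of §3 is optimal up to constants for both uniform and non-uniform ranges, as Remark 1 of [13] asks, provided that $T$ is large.

### 4.2 An example on which no tree is close to optimal

**Example 1.** *For $j<K$, expert $j$ has range $[-2^j,2^{-j}]$. Expert $K$ has range $[0,2^{-K}]$.*

The first rectangle has area $1$, and each of the next $K-2$ adds $1/2$ to the union. Thus $A=K/2$, while $M=\Theta(\log K)$. Theorem 1 gives

$$R_T^{\rm tree}=\Theta(\sqrt{KT}).$$

The Prod algorithm [2] multiplies the weight of expert $i$ by $1+\eta x_t(i)$. If $\eta|x_t(i)|\le1/2$ for all $t$ and $i$, its regret against $i$ is at most $(\ln K)/\eta+\eta\sum_tx_t(i)^2$. The best expert has $X_T(i)\ge X_T(s)\ge0$, so its losses total at most $b_iT$. Hence $\sum_tx_t(i)^2\le(a_i+b_i)b_iT\le2T$. Taking $\eta=\sqrt{\ln K/(2T)}$ and using Proposition 1 gives, for large $T$,

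$$R_T^*=\Theta(\sqrt{T\log K}).$$

On this instance the guarantee of [13] is at least $2^{K-1}\sqrt T$, because of its root term. Better trees and node potentials can reduce it to order $\sqrt{KT}$, and no further.

## 5 HIERARCHIES OF HEIGHT ONE

In the two-level algorithm, the learner's regret includes the cost of learning inside only one block, the block of the best expert. A single node can be made to pay this cost for many blocks at once. Define

$$\Lambda=\sup_{\text{cascades}}\ \sum_j\alpha_jv_j\log(1+|G_j|),$$

with $\Lambda=0$ if there is no cascade.

**Theorem 2.** *(Best Regret of a Single Node) For every instance without dominated experts and all large $T$,*

$$R_T^{\rm flat}=\Theta\big(\sqrt{(M+\Lambda)T}\big)=\Theta\big(R_T^*+\sqrt{\Lambda T}\big).$$

**Example 2.** *Let $\rho$ be a positive integer. For $j=1,\dots,\rho$, take $2^{4^j}-1$ experts with range $[-\rho2^{-j},2^{-j}]$. Add one expert with range $[0,2^{-\rho}]$.*

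These groups form a cascade with $v_j=2^{-j}$, so $\Lambda\ge\rho^2$. Both $M$ and $A$ are $\Theta(\rho)$. Hence

$$R_T^{\rm tree}=\Theta(R_T^*)=\Theta(\sqrt{\rho T}),\qquad R_T^{\rm flat}=\Omega(\rho\sqrt T).$$

The two examples are extremal.

**Corollary 1.** *For an instance without dominated experts, let $\pi^{\rm tree}=\limsup_{T}R_T^{\rm tree}/R_T^*$, and define $\pi^{\rm flat}$ in the same way.*

1. *If all $a_i=0$, both ratios are $O(1)$.*
2. *Over instances with $K$ experts, each ratio has supremum $\Theta(\sqrt{K/\log K})$.*
3. *Let $\rho\ge4$. Over instances with $a_i\le\rho b_i$ for all $i$, the supremum of $\pi^{\rm flat}$ is $\Theta(\sqrt\rho)$, and that of $\pi^{\rm tree}$ is $\Theta(\sqrt{\log\rho/\log\log\rho})$.*

## 6 RELATED WORK

*Lower bounds for families of algorithms.* Gofer and Mansour [8] bound the regret of potential-based algorithms from below through the second-order remainder of the potential. We use the same accounting at each node. Oscillating sequences were used by Even-Dar et al. [5] against algorithms that depend on differences of cumulative rewards, and by Gravin, Peres and Sivan [9] against multiplicative weights. Our construction nests oscillations at many speeds and charges their costs to one path of an arbitrary tree.

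*Optimal regularizers.* For centrally symmetric action and loss sets, some regularizer is nearly minimax optimal [11]. Gatmiry, Schneider and Jegelka [7] sharpen this to a universal constant and ask about general sets. Theorem 2 identifies the interval instances on which a fixed regularizer has this property.

*Known intervals and corrected updates.* Cesa-Bianchi and Shamir [3] study known intervals for each action, with guarantees in terms of their widths. Steinhardt and Liang [12] interpret Prod-type updates as adaptive regularization and distinguish them from mirror descent with a fixed regularizer. Such second-order corrections also appear in [4]. They lie outside Definition 1, which is why Prod escapes our lower bound.

## 7 CONCLUDING REMARKS

For large horizons, the best hierarchy of fixed potentials is within a constant factor of the minimax regret plus an area term. A second level can give an unbounded improvement, and further levels give at most a constant factor.

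We have not treated short horizons. Our lower bounds also do not cover learning rates that vary with time or with the data, or node rules that keep state other than cumulative feedback. Whether a predetermined schedule of node potentials can remove the area term remains open.

## A SUPPLEMENTARY PROOFS

The *error* of a potential $\Phi$ on a step from $y$ to $y'$ is

$$\Phi(y')-\Phi(y)-\langle\nabla\Phi(y),y'-y\rangle\ \ge0 .$$

Let $E_t(u)$ be the total error of node $u$ in the first $t$ slots. Telescoping gives

$$\hat X_t(u)=\Phi_u(Y_t(u))-\Phi_u(0)-E_t(u).\tag{1}$$

We call $X_t(i)$ the *height* of expert $i$. The selection probabilities of a hierarchy are deterministic functions of past rewards. An oblivious adversary can therefore compute them when it builds its sequence.

### A.1 A proof of Proposition 1

Draw the reward vectors i.i.d. Suppose that the experts of a set $G$ share the largest mean $\mu$. Every algorithm then has expected regret at least $\mathbb E\max_{i\in G}(X_T(i)-\mu T)$. By the central limit theorem and uniform integrability, this quantity divided by $\sqrt T$ tends to the expected maximum of the corresponding Gaussian vector.

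We use three distributions. Experts that are not mentioned receive zero.

1. The pair $(x(1),x(2))$ is $(b_1,0)$ or $(-a_1,b_2)$, with probabilities that make the two means equal. The common mean is nonnegative, and $x(1)-x(2)$ has variance $b_1(a_1+b_2)$.
2. For $k\ge2$, experts $1,\dots,k$ are independent and uniform on $\{0,b_k\}$.
3. For $\sigma_k>0$, the $k$ experts with the largest products are independent, with mean zero on $\{-a_i,b_i\}$. Their variances are $a_ib_i\ge\sigma_k$. We also include $s$ in $G$.

For independent standard normal variables, $\mathbb E\max_{i\le k}g_i=\Omega(\sqrt{\log k})$ and $\mathbb E\max_{i\le k}g_i^+=\Omega(\sqrt{\log(1+k)})$. So the three distributions yield the three terms of $M$. ∎

### A.2 Tools for the lower bounds

Normalize $\Phi_u(0)=0$ at every node. Let $R=\gamma\sqrt T$, where $\gamma>0$ is fixed. Call a potential *accurate* if

$$\max y-2R\le\Phi(y)\le\max y\qquad\text{whenever }\|y\|_\infty\le T^{2/3}.$$

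For such $\Phi$ and $y$, convexity gives $\langle\nabla\Phi(y),y\rangle\ge\Phi(y)-\Phi(0)\ge\max y-2R$. Hence, for every $d>0$,

$$\nabla\Phi(y)\text{ puts mass at most }2R/d\text{ on }\{i:\ y_i\le\max y-d\}.\tag{2}$$

Let $e_t(i)$ be the sum of $E_t(u)$ over the ancestors $u$ of expert $i$. Define recursively

$$\Psi_{t,i}(X)=X(i),\qquad \Psi_{t,u}(X)=\Phi_u\big((\Psi_{t,c}(X))_{c\text{ child of }u}\big)-E_t(u).$$

Each $\Psi_{t,u}$ is a potential in the heights of the experts below $u$. By (1), $\Psi_{t,u}(X_t)=\hat X_t(u)$. By the chain rule, $\nabla\Psi_{t,u}(X_t)$ is the distribution with which $u$ selects experts in slot $t+1$.

**Lemma 1.** *Let $T$ be large, and let the hierarchy have regret at most $R$. Suppose that $t\le T/2$ and $\|X_t\|_\infty\le T^{2/3}$. Then $e_t(i)\le R$ for every $i$, and all $\Phi_u$ and $\Psi_{t,u}$ are accurate.*

*Proof.* Induction on (1) gives $\hat X_T(o)\le\max_i\{X_T(i)-e_T(i)\}$. After slot $t$, give reward $b_i$ to expert $i$ and zero to the others. At time $T$, expert $i$ leads by more than $R$. The regret bound therefore forces $e_t(i)\le e_T(i)\le R$.

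Next let $\|X\|_\infty\le3T^{2/3}$. Since all $b_i>0$, some reward sequence ends at $X_T=X+3T^{2/3}\mathbf 1$. On it the learner earns $\Psi_{T,o}(X_T)\le\Psi_{0,o}(X_T)$. Translating back gives $\Psi_{0,o}(X)\ge\max X-R$.

Now take heights of absolute value at most $T^{2/3}$ below a node $u$, and set all other heights to $-3T^{2/3}$. Then $\Psi_{0,o}(X)\le\max\{\Psi_{0,u}(X),-3T^{2/3}\}$, so

$$\max X-R\le\Psi_{0,u}(X)\le\max X .$$

Taking $X$ equal to $y_c$ below each child $c$ gives $\Psi_{0,u}(X)=\Phi_u(y)$, so $\Phi_u$ is accurate. Finally, induction on the tree gives $\Psi_{0,u}-\max_ie_t(i)\le\Psi_{t,u}\le\Psi_{0,u}$, so $\Psi_{t,u}$ is accurate. ∎

The threshold on $T$ in this proof does not depend on the hierarchy. The next lemma converts a change in probability into error.

**Lemma 2.** *Let $\Phi$ be a potential, $S$ a set of coordinates, and $\epsilon>0$. Let $q_n$ be the mass that $\nabla\Phi(y-n\epsilon\mathbf 1_S)$ puts on $S$. For every $N\ge1$, there is a path from $y$ to $y-(N+1)\epsilon\mathbf 1_S$ whose steps lower $S$ by $\epsilon$ or $2\epsilon$ and whose total error is at least $\epsilon(q_0-q_N)/2$.*

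*Proof.* Let $q(z)$ be the mass on $S$ at $y-z\mathbf 1_S$. It is nonincreasing by convexity. The double step from position $n$ to position $n+2$ has error

$$\int_0^{2\epsilon}\big(q(n\epsilon)-q(n\epsilon+z)\big)\,dz\ge\epsilon(q_n-q_{n+1}).$$

For $0\le n<N$, these lower bounds sum to $\epsilon(q_0-q_N)$. Either the even or the odd indices contribute at least half. Take double steps at those indices and single steps elsewhere. ∎

### A.3 The nested reward sequence

Fix a cascade and put $W=32R$. Experts outside the cascade stay at height zero.

**Part I: The heights.** Let $w_j(z)$ be the periodic function of a clock $z\ge0$ that starts at $-W$, rises to $W$ with slope $v_j/2$, and then jumps back. Its period is $P_j=4W/v_j$, so $P_{j+1}$ is a multiple of $P_j$. Give all experts in $G_j$ the height

$$h_j(z)=w_j(z)+\sum_{k>j}w_k(z)^+ .$$

Between jumps, $h_j$ is increasing with slope at most $\sum_{k\ge j}v_k/2\le v_j$. So the motion between consecutive multiples of $P_1$ can be produced by legal rewards in $\lceil P_1\rceil\le2P_1$ slots.

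**Part II: The events.** At a positive multiple $z$ of $P_1$, stop the clock. Let $r$ be the largest index for which $z$ is a multiple of $P_r$, and put

$$g=\sum_{k>r}w_k(z)^+=\max\{0,h_{r+1}(z),\dots,h_J(z)\}.$$

Thus $g$ is the largest height outside $G_1,\dots,G_r$. For each $j\le r$, group $G_j$ must now *fall*

$$\text{from }\ g_j:=g+(r-j+1)W\quad\text{ to }\quad g-W .$$

We call this an *event*. Every fall has depth $\Delta\ge2W$. In A.4 and A.8 we carry out the events so that a fall of $G_j$ takes at most $4\Delta/\alpha_j$ slots.

**Part III: Counting the falls.** Over a clock period $P_J$, the falls of $G_j$ have total depth equal to its total rise, which is at most $v_jP_J$. The period therefore takes at most

$$2P_J+4P_J\sum_jv_j/\alpha_j\le6P_J$$

slots. It contains $P_Jv_j/(4W)$ falls of $G_j$.

Both one period and the initial descent to height $-W$ take $o(T)$ slots. For large $T$, at least $T/(13P_J)$ complete periods thus fit into the first $T/2$ slots. During these slots,

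$$G_j\text{ falls at least }\frac{Tv_j}{52W}=\frac{Tv_j}{1664R}\text{ times.}\tag{3}$$

All heights remain in $[-W,JW]$. So Lemma 1 applies throughout, to any hierarchy with regret at most $R$.

### A.4 A proof of Proposition 2

We may assume $J\ge2$. Write $G_j=\{i_j\}$ and $Z=\sum_{j\ge2}\alpha_jv_j$. Suppose that a hierarchy has regret at most $R=\sqrt{ZT}/200$. We make every falling expert pass $i_1$, so that the error arises at an ancestor of $i_1$.

In an event, treat $j=2,\dots,r$ in order, as follows.

**Step 1: Position $i_1$.** Lower $i_1$ to $g_j-8R$. Expert $i_j$ is at $g_j$, and all other experts are at or below $g_j-32R$. Let $u$ be the lowest common ancestor of $i_j$ and $i_1$. Let $c$ and $c'$ be the children of $u$ that contain $i_j$ and $i_1$, respectively. By accuracy,

$$\hat X(c)\in[g_j-2R,\ g_j],\qquad \hat X(c')\in[g_j-10R,\ g_j-8R],$$

and the other inputs of $u$ are at most $g_j-32R$.

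**Step 2: Pass $i_1$.** By (2), node $u$ gives $c$ mass at least $2/3$. If the input $\hat X(c)$ is lowered by between $16R$ and $17R$, this mass becomes at most $1/3$. Apply Lemma 2 to $\Phi_u$ with

$$S=\{c\},\qquad \epsilon=\alpha_j/4,\qquad N=\lceil16R/\epsilon\rceil .$$

We obtain decrements of $\hat X(c)$, each in $[\alpha_j/4,\alpha_j/2]$, that total at most $17R$ and cause error at least $\alpha_j/24$ at $u$.

These decrements can be produced by moving only $i_j$. As long as $i_j$ has dropped by at most $24R$, it leads the experts below $c$ by at least $8R$. By (2) applied to $\Psi_{t,c}$, node $c$ then selects it with some probability $p\ge3/4$. A decrement $\delta$ is produced by the legal reward $-\delta/p$, and the other inputs of $u$ do not change. The total drop is at most $\frac43\cdot17R<24R$, so the condition holds at every step.

**Step 3: Finish the fall.** Lower $i_j$ to $g-W$.

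After all these $j$ have been treated, lower $i_1$ to $g-W$. Each descent outside Step 2 has length at least $W$, so for large $T$ it can be split into equal steps of at least half the maximal size. Thus every slot of the event lowers one expert $i_j$ by at least $\alpha_j/4$. This meets the time requirement of A.3.

Every fall of $i_j$ with $j\ge2$ adds at least $\alpha_j/24$ to $e_t(i_1)$. By (3), at some time $t\le T/2$,

$$e_t(i_1)\ge\frac{TZ}{24\cdot1664\,R}=\frac{40000}{39936}\,R>R .$$

This contradicts Lemma 1. ∎

### A.5 Tools for the upper bounds

We allow a slightly more general partition, which A.8 also needs. Fix $\Gamma\ge\sqrt M$ and put $\beta=\Gamma\sqrt T$. The blocks are $\{1\}$, $\{s\}$, a set $S_0$, and sets $S_v\subseteq C_v$. We require

$$\sum_{i\in S_0}e^{-\ell_i}\le1,\qquad \ell_i\max\{a_i,b_i\}^2\le8\Gamma^2\quad(i\in S_0).\tag{4}$$

Ranks within a class are distinct and $e^{-\ell_i}\le(1+k_i)^{-4}$, so also $\sum_{i\in S_v}e^{-\ell_i}\le1$. Put $m_v=\max_{i\in S_v}a_i\ell_i$. Take $T$ large enough that all $|x_t(i)|$ and $\ell_i|x_t(i)|$ are at most $\beta$.

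**Lemma 3.** *The function $\phi_S$ is a potential, and $|\phi_S(X)-\max_{i\in S}X(i)|\le\beta$. Its error in one slot is at most $8\Gamma^2/\beta$ if $S=S_0$. If $S=S_v$, the error is at most $m_v(10v+2\delta^-)/\beta$, where $\delta$ is the increment of $\phi_S$.*

*Proof.* The expression defining $\phi_S$ is smooth and jointly convex. At its unique minimizer $\lambda$, the exponentials $p_i$ sum to one and form the gradient. Since $p_i\le1$, we have $\phi_S\ge\lambda\ge\max X-\beta$. Substituting $\lambda=\max X$ gives $\phi_S\le\max X+\beta$.

Keeping the old minimizer after a step $x$ gives

$$\delta\le\sum_i\frac{\beta p_i}{\ell_i}\big(e^{\ell_ix(i)/\beta}-1\big).$$

For $|z|\le1$ we have $e^z-1\le z+z^2$, so the error is at most $\beta^{-1}\sum_ip_i\ell_ix(i)^2$. With (4), this settles the case $S=S_0$.

For $S=S_v$, use also $e^z-1\le2z^+-z^-/2$, valid for $|z|\le1$. Since $\sum_ip_ix(i)^+\le2v$, it gives $\sum_ip_ix(i)^-\le8v+2\delta^-$. The claim now follows from $\ell_ix(i)^2\le m_v|x(i)|$. ∎

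**Lemma 4.** *Let $y_t$ be inputs to $Q$ such that $\|y_0\|_\infty\le\beta$ and $y_t(\{i\})=X_t(i)$ for $i\in\{1,s\}$. Suppose that each increment of $y_t(S)$ lies between the smallest and largest current reward in $S$. Call $S$ active in slot $t$ if $y_{t-1}(S)\ge-3\beta$. For large $T$:*

1. *Inactive blocks receive probability zero.*
2. *The decreases of $y_t(S_v)$ in active slots total at most $3vT$.*
3. *The total error of $Q$ is at most $\dfrac{2T}{\beta}\Big(\Gamma^2+\sum_vv\max_{i\in S_v}a_i\Big)$.*

*Proof.* The gradient of $Q$ is the Euclidean projection of $y/(2\beta)$ onto the simplex. Hence a step has error at most $\|y_t-y_{t-1}\|_2^2/(4\beta)$. Also, a coordinate at least $2\beta$ below the maximum has weight zero, and it can be deleted without changing $Q$ or the other weights.

Since $\max y_t\ge X_t(s)\ge0$, inactive blocks can be deleted at both ends of a step. This proves claim 1, and only active blocks count in the error. Similarly, if $X_{t-1}(1)>b_2T+4\beta$, all blocks except $\{1\}$ can be deleted, and the error is zero.

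Suppose that a block has increments at most $b$. The sequence $\max\{y_t(S),-4\beta\}$ has total increase at most $bT$, so its total decrease is at most $bT+5\beta$. This bounds the decreases of $y_t(S)$ in active slots. Taking $b=2v$ proves claim 2.

Now apply the same argument, with signs reversed, to $\min\{X_t(1),b_2T+5\beta\}$. The increases of $X_t(1)$ in slots starting at or below $b_2T+4\beta$ total at most $(a_1+b_2)T+5\beta$.

The squared increments that count in the error therefore total at most:

- $5vT\max_{i\in S_v}a_i$ for $S_v$;
- $a_1(b_1T+5\beta)+b_1((a_1+b_2)T+5\beta)\le3MT$ for $\{1\}$;
- $b_2^2T\le MT$ for $\{s\}$, if $s\ne1$;
- $2\Gamma^2T$ for $S_0$, by (4) and $\ell_i\ge4$.

Summing and dividing by $4\beta$ proves claim 3. ∎

### A.6 A proof of Proposition 3

Take $S_v=C_v$ and $\Gamma^2=M+A$. Condition (4) holds because the ranks in $S_0$ are distinct and $4b_i^2\log(1+i)\le8M$ for $i\ge2$.

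The rectangles $[0,\bar a_v]\times(v/2,v]$ are disjoint and lie in the union that defines $A$. Hence $\sum_vv\bar a_v\le2A$. Apply Lemma 4 to the cumulative feedbacks of the blocks. It gives $E_T(o)=O(\beta)$. Since $\max y-\beta\le Q(y)\le\max y$, equation (1) yields

$$\hat X_T(o)\ge\max_S\hat X_T(S)-O(\beta).$$

Let $S$ contain the best expert. If $S$ is $\{1\}$ or $\{s\}$, we are done. Otherwise (1) and Lemma 3 give

$$\hat X_T(S)\ge\max X_T-2\beta-E_T(S).$$

If $S=S_0$, then $E_T(S)\le8\beta$.

If $S=C_v$, then $\phi_S$ starts at or below $\beta$, has increments at most $2v$, and ends at or above $-\beta$ because $\max X_T\ge0$. Its total decrease is thus at most $2vT+2\beta\le3vT$. Lemma 3 gives $E_T(S)\le16vm_vT/\beta$. For each $i\in C_v$, at least $k_i$ experts have product at least $a_iv$, so $va_i\log(1+k_i)\le M$. Hence $vm_v\le4M$ and $E_T(S)=O(\beta)$. ∎

### A.7 A proof of Theorem 1

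The rectangles of the experts $i\ge2$ with $a_i<b_i$ lie in $[0,b_2]^2$. Since $a_1b_1+b_2^2\le M$,

$$A\le M+2\sum_vv\bar a_v.\tag{5}$$

Every nonempty class has $v\le b_2\le\sqrt M$, so $\sum_vv\le2\sqrt M$. Classes with $\bar a_v\le2\sqrt M$ therefore contribute at most $4M$ to $\sum_vv\bar a_v$.

The remaining classes satisfy $\sum v/\bar a_v\le1$. Choosing an expert that attains $\bar a_v$ from each gives a cascade of singletons. Its first term $\alpha_1v_1$ is at most $\sigma_1\le M$. Let $Z$ be the sum of its other terms, with $Z=0$ if there are none. Then $A\le11M+2Z$.

Propositions 1 and 2 now give $R_T^{\rm tree}=\Omega(\sqrt{(M+A)T})$, and Proposition 3 matches this. The second form of the theorem follows from $\Omega(\sqrt{MT})\le R_T^*\le R_T^{\rm tree}$. ∎

### A.8 A proof of Theorem 2

**Part I: Lower bound.** By Proposition 1 we may assume $\Lambda>0$. Fix a cascade with

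$$Z=\sum_j\alpha_jv_j\log(1+|G_j|)\ge\Lambda/2 .$$

Suppose that a single potential $\Phi$ has regret at most $R=\sqrt{ZT}/200$. Use the sequence of A.3, and in each event let $G_1,\dots,G_r$ fall in order. When $G=G_j$ starts to fall, it is exactly $W$ above the highest expert outside it. Put $\epsilon=\alpha_j/2$ and $d=\lfloor\log|G|\rfloor$.

Maintain a set $S\subseteq G$ of experts that are still at the original height, initially $S=G$. Perform the following stage $d$ times.

- Choose two disjoint subsets of $S$ of size $\lfloor|S|/2\rfloor$, and let $S'$ be the one with less probability. By (2), $G$ has mass at least $15/16$. So $G\setminus S'$ has mass at least $15/32$.
- Apply Lemma 2 to $G\setminus S'$, where $N$ is the first index with $q_N\le1/4$. Then replace $S$ by $S'$.

Each stage causes error at least $7\alpha_j/128\ge\alpha_j/24$.

During these stages the largest height does not change, so accuracy allows $\Phi$ to decrease by at most $2R$ in total. While the moving set has mass above $1/4$, the potential decreases at rate at least $1/4$. Hence each $N$ exists, and the stages satisfy $\sum(N-1)\epsilon\le8R$. Their total length is at most $8R+2d\epsilon\le9R$.

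Next apply Lemma 2 to all of $G$, with $N=\lceil(W+8R)/\epsilon\rceil$. By (2), its mass drops from at least $15/16$ to at most $1/4$. This causes a further error of at least $\alpha_j/24$.

The total length so far is at most $W+18R<2W$, which takes at most $4W/\alpha_j\le2\Delta/\alpha_j$ slots. Complete the fall along a straight line, in at most $\lceil\Delta/\alpha_j\rceil\le2\Delta/\alpha_j$ slots. This meets the time requirement of A.3.

The fall has error at least $(d+1)\alpha_j/24\ge\alpha_j\log(1+|G_j|)/24$. By (3), the total error within $T/2$ slots is at least $TZ/(39936R)>R$. This contradicts Lemma 1.

**Part II: A partition for the upper bound.** Let $\Gamma^2=M+\Lambda$. Call $i\in C_v$ *heavy* if $a_i^2\log(1+k_i)>2\Gamma^2$.

In each class that has a heavy expert, choose the heavy $i$ that maximizes $a_i\ell_i$. Form a group from the first $k_i$ experts of the class, with speed $v$. This group has *load* $\tau=v/a_i\le1$, and its term in the definition of $\Lambda$ exceeds $2\Gamma^2\tau$.

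Suppose that the loads sum to more than one. Then some subfamily has total load in $[1/2,1]$: take one load of at least $1/2$ if there is one, and otherwise add loads greedily. This subfamily is a cascade of value greater than $\Gamma^2\ge\Lambda$, which is impossible. So all the groups together form a cascade, and

$$\sum_vv\max_{i\in C_v\text{ heavy}}a_i\ell_i\le4\Lambda .$$

Number the nonempty classes $n=1,2,\dots$ by decreasing $v$, so that $v\le2^{1-n}\Gamma$. In class $n$, let $S_v$ consist of the heavy experts and the experts of rank at most $n$. Move the rest of the class into the set $S_0$ of §3.

Now $S_0$ has at most $k$ experts of rank $k$, and $\sum_kk(1+k)^{-4}<1$. The added experts are not heavy, so (4) holds. Moreover,

$$\sum_vvm_v\le4\Lambda+4\sum_{n\ge1}2^{1-n}\Gamma\sqrt{2\Gamma^2\log(1+n)}=O(\Gamma^2).$$

**Part III: The potential.** Use $\Phi(X)=Q\big((\phi_S(X))_S\big)$, with $\phi_{\{i\}}(X)=X(i)$ for $i\in\{1,s\}$. It is within $2\beta$ of $\max X$. By (1), its regret is at most $4\beta$ plus its total error.

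By the chain rule, its error in a slot is the error of $Q$ plus the errors of the $\phi_S$, weighted by $\nabla Q$. Apply Lemma 4 to $y_t(S)=\phi_S(X_t)$. The total error of $Q$ is $O(\beta)$, since $a_i\le m_v$ on $S_v$. Only active blocks have positive weight, so Lemmas 3 and 4 bound the remaining error by

$$\frac T\beta\Big(8\Gamma^2+16\sum_vvm_v\Big)=O(\beta).$$

This proves the first form of the theorem. The second follows as in A.7. ∎

### A.9 A proof of Corollary 1

Theorems 1 and 2 and Proposition 1 give

$$\pi^{\rm tree}=O\big(\sqrt{1+A/M}\big),\qquad \pi^{\rm flat}=O\big(\sqrt{1+\Lambda/M}\big).$$

If all $a_i=0$, then $A=\Lambda=0$. This proves claim 1.

For any set $I$ of $n$ experts,

$$\sum_{i\in I}a_ib_i\le\sum_{k\le n}\frac M{\log(1+k)}=O\Big(\frac{Mn}{\log(1+n)}\Big).\tag{6}$$

Both $A$ and $\Lambda$ are at most $\sum_ia_ib_i$; for $\Lambda$, use $\log(1+|G|)\le|G|$. This gives the upper bounds in claim 2. Example 1 gives both lower bounds, since $R_T^{\rm flat}\ge R_T^{\rm tree}$.

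For claim 3, every expert in a cascade group $G_j$ has $a_ib_i\ge\alpha_j^2/\rho$. Hence $\alpha_j^2\log(1+|G_j|)\le\rho M$. Multiplying by $v_j/\alpha_j$ and summing gives $\Lambda\le\rho M$. Example 2 with parameter $\lfloor\rho\rfloor$ matches this bound.

Finally, $\bar a_v\le2\rho v$, so the classes with $v\le\sqrt{M/\rho}$ contribute $O(M)$ to (5). At most $1+\frac12\log\rho$ classes remain. Applying (6) to one expert attaining $\bar a_v$ in each gives $A=O(M\log\rho/\log\log\rho)$. Example 1 with $K=1+\lfloor\frac12\log\rho\rfloor$ matches this bound. ∎
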